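\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\Zp}{\mathsf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ket}[1]{\lvert #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Beating $1/\epsilon$: quantum estimation of partition functions of bounded-degree spin systems with influence decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms based on simulated annealing estimate a partition function to relative error $\epsilon$ at a cost proportional to $1/\epsilon$, and this is optimal for a black-box Hamiltonian. We show that it is not optimal for the spin systems to which these algorithms are usually applied. For every fixed permissive spin system with influence decay on $N$-vertex graphs of bounded degree, we give a quantum algorithm with $\tO(N\epsilon^{-p})$ gates for a constant $p<1$, without quantum random access memory. For the hard-core model below the uniqueness threshold, $p$ can be any number above an explicit $\alpha<1$. For estimating the probability of $n$ prescribed spins of that model in a graph of unrestricted size, we prove that $\alpha$ is the optimal exponent. Up to arbitrarily small powers of $n/\epsilon$, the quantum query complexity of this problem is $n\epsilon^{-\alpha}$ and the classical one is $(n\epsilon^{-\alpha})^{2/(2-\alpha)}$.
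\end{abstract}

\section{Introduction}\label{sec:introduction}

A Hamiltonian $H$ on a finite set $\chi$ defines a Gibbs distribution, in which a configuration $x$ has probability proportional to $e^{-\beta H(x)}$. The normalizing constant $\Zp$ is called the partition function. It determines the free energy of a physical system, and its special cases include the number of proper colorings, matchings or independent sets of a graph. Computing these numbers exactly is \#P-hard, so one asks for an estimate with relative error $\epsilon$.

Classical simulated annealing obtains such an estimate at a cost proportional to $1/\epsilon^2$ \cite{SVV09}. Its quantum versions have a cost proportional to $1/\epsilon$ \cite{WCNA09,Mon15,HW20,AHN22,CH23}. Successive papers improved the dependence on the size of the system, while the exponent of $\epsilon$ stayed the same. Chen and Nannicini \cite{CN24} gave a reason for this: by a reduction from the Hamming weight problem, an algorithm that sees $H$ only through reflections about Gibbs states needs $\varOmega(1/\epsilon)$ of them.

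The hard Hamiltonian of \cite{CN24} is an arbitrary Boolean function on $\chi$. In the counting problems above, $H$ is a sum of local terms that the algorithm can read. This leaves open whether $1/\epsilon$ is the right scaling for those problems.

We show that on graphs of bounded degree it is not. When the total influence of a spin on distant spins tends to zero, the exponent of $1/\epsilon$ can be made strictly smaller than one, with a running time that is nearly linear in the size of the graph. This covers the standard parameter ranges for colorings, independent sets, matchings and the high-temperature Ising model. For ratios of hard-core partition functions we find the optimal exponent, which tends to one as the model approaches its uniqueness threshold.

We first give definitions, review earlier bounds and state the results. Section~\ref{sec:upper} contains the general algorithm. Section~\ref{sec:hardcore} sharpens it for the hard-core model, and Section~\ref{sec:lower} proves the matching lower bounds. Open problems are collected in Section~\ref{sec:conclusions}.

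\subsection{Notation}

We write $[N]=\{1,\dots,N\}$. The ball of radius $r$ around a vertex $v$ is $B(v,r)$, and $d_{\rm TV}$ is total variation distance. The symbol $\tO$ hides powers of $\log(N/\epsilon)$. Constants may depend on the parameters of the model, including the degree bound, but not on the size of the input or on $\epsilon\in(0,1/2]$. Algorithms must succeed with probability at least $2/3$. The running time of a quantum algorithm counts its one- and two-qubit gates and its classical operations.

\subsection{Basic definitions}\label{sec:definitions}

Fix integers $q,\Delta\ge2$ and a finite set of tables with nonnegative rational entries. An \emph{instance} is a graph on $[N]$ of maximum degree at most $\Delta$, with a table $f_C:[q]^C\to\mathbb{Q}_{\ge0}$ from this set attached to some of its cliques $C$. Vertices and edges count as cliques. On $\chi=[q]^N$ we define
\[
 w(x)=\prod_C f_C(x_C),\qquad \Zp=\sum_{x\in\chi}w(x),\qquad \mu(x)=w(x)/\Zp .
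\]
Thus $w=e^{-\beta H}$ for a local Hamiltonian, and zero entries are hard constraints. A \emph{spin system} is a class of such instances.

A \emph{pinning} $\tau$ is a partial assignment of positive probability. We write $\mu^\tau$ for the conditional distribution and $\mu^\tau_v$ for its marginal at $v$. Two pinnings \emph{agree} on a set if they assign the same vertices of that set and give them the same values. The system is \emph{permissive} if a partial assignment is a pinning whenever none of the tables that it fully assigns vanishes. Pinnings can then be recognized and extended by local checks.

The \emph{influence} of $v$ on $u$ is
\[
 I^\tau(v\to u)=\max_{a,a'}\ d_{\rm TV}\big(\mu_u^{\tau,v=a},\mu_u^{\tau,v=a'}\big),
\]
where $a,a'$ range over the support of $\mu_v^\tau$. The system has \emph{influence decay} if
\begin{equation}\label{eq:decay}
 \phi(\ell):=\sup\sum_{u:\ \dist(u,v)\ge\ell}I^\tau(v\to u)\longrightarrow0\qquad(\ell\to\infty).
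\end{equation}
The supremum is over all instances, pinnings $\tau$ and vertices $v$. No rate of convergence is required.

We consider a problem that contains the estimation of $\Zp$. In \emph{ratio estimation} we are given a pinning $\xi$ of the vertices $1,\dots,n$, where $n\le N$. We must estimate $\mu(\xi)=\Zp_\xi/\Zp$ with relative error $\epsilon$, where $\Zp_\xi$ is the total weight of the configurations that extend $\xi$. For $n=N$ we can construct $\xi$ greedily and recover $\Zp=w(\xi)/\mu(\xi)$. A \emph{query} to a vertex returns its neighbors and the tables that involve it. Quantum queries may be made in superposition.

\subsection{Existing bounds}

Cornelissen and Hamoudi \cite{CH23} use $\tO(N^{5/4}/\epsilon)$ quantum walk steps for colorings, the Ising model, independent sets and matchings, on bounded-degree graphs in the rapid mixing regime. Recent work on quantum Hamiltonians also has $1/\epsilon$ scaling \cite{WSS26}. The lower bound of \cite{CN24} rests on the bound of Nayak and Wu \cite{NW99} for approximate counting. It does not apply to algorithms that read local terms, so it does not conflict with our results.

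Classical annealing takes time $\tO(N^2/\epsilon^2)$ for the same problems \cite{SVV09,CLV21}. Anand et al.\ \cite{AFF25} obtained subquadratic time for the hard-core model at small activity. The work closest to ours is that of Chen, Chen, Liu and Zhang \cite{CCLZ26}. They obtain time $\tO((N/\epsilon)^{2-\delta})$ from perfect samplers for single spins, and one of their methods merges runs of the sampler that make the same random choices. Such samplers have since been constructed throughout the uniqueness regime \cite{PMS26} and under coupling independence \cite{ELS26}.

There are also deterministic algorithms that run in time polynomial in $N/\epsilon$ \cite{Wei06,CFGZZ24}. The exponent of Weitz's algorithm is below one at very small activity, but diverges at the uniqueness threshold. We know of no earlier algorithm, classical or quantum, whose exponent of $1/\epsilon$ is below one throughout these regimes on general bounded-degree graphs.

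\subsection{Contributions}

\begin{theorem}[Informal]\label{thm:main}
For every fixed permissive spin system of bounded degree with influence decay, there is a constant $p<1$ such that a quantum algorithm estimates $\Zp$ with relative error $\epsilon$ in time $\tO(N\epsilon^{-p})$. It uses no quantum random access memory.
\end{theorem}

On graphs of fixed maximum degree $\Delta\ge3$, and with fixed rational weights, the theorem applies to the following models (Section~\ref{sec:examples}):
\begin{itemize}
\item proper $q$-colorings with $q\ge11\Delta/6$;
\item independent sets with activity $\lambda<\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$;
\item matchings with any activity;
\item the Ising model with coupling $J$ such that $(\Delta-1)\tanh|J|<1$;
\item the ferromagnetic Ising model in a uniform nonzero field, at any positive temperature.
\end{itemize}

The saving $1-p$ in the general proof is very small. For the hard-core model, in which an independent set $U$ has weight $\lambda^{|U|}$, we obtain an explicit one. Define $\theta\in(0,1)$ and $\alpha$ by
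\begin{equation}\label{eq:alpha}
 \theta=\lambda(1-\theta)^\Delta,\qquad \alpha=\frac{\ln(\Delta-1)}{\ln(1/\theta)} .
\end{equation}
Then $\alpha<1$ if and only if $\lambda<\lambda_c(\Delta)$, and $\alpha\to1$ as $\lambda\to\lambda_c(\Delta)$.

\begin{theorem}[Informal]\label{thm:sharp}
Fix $\Delta\ge3$ and a rational $0<\lambda<\lambda_c(\Delta)$. For the hard-core model, Theorem~\ref{thm:main} holds with every $p\in(\alpha,1)$. On graphs of unrestricted size, and up to arbitrarily small powers of $n/\epsilon$, ratio estimation has quantum query complexity $n\epsilon^{-\alpha}$ and randomized query complexity $(n\epsilon^{-\alpha})^{2/(2-\alpha)}$.
\end{theorem}

For example, the number of independent sets in a graph of maximum degree $3$, $4$ or $5$ can be estimated in quantum time $\tO(N\epsilon^{-0.61})$, $\tO(N\epsilon^{-0.86})$ or $\tO(N\epsilon^{-0.99})$, respectively. The optimality of $\alpha$ is a statement about ratio estimation. For $\Zp$ itself, $N$ queries reveal the input, and we prove only an $\varOmega(N)$ lower bound.

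Our algorithm expands $\ln\mu(\xi)$ into terms. It adds the large terms classically and estimates the sum of the small ones quantumly. This division of labor is familiar from the integration of smooth functions \cite{Bak59,Nov01,Hei02}. The main task is to find an expansion with only $\cO(n\epsilon^{-p})$ terms larger than $\epsilon$.

\section{Quantum upper bound}\label{sec:upper}

Section~\ref{sec:prelim} shows how to add many expectations at once. Section~\ref{sec:systems} applies this to numbers that satisfy suitable polynomial identities. Section~\ref{sec:construction} derives such identities from influence decay.

\subsection{Preliminaries}\label{sec:prelim}

\begin{proposition}[From probabilities to phases \cite{GAW19}]\label{prop:phase}
Let $U$ be a unitary that, controlled on a bit $z$, prepares a state whose last qubit is $1$ with probability $m(z)$. The map $\ket z\ket0\mapsto e^{\im m(z)}\ket z\ket0$ can be implemented with error $\eta$ using $\cO(\log(1/\eta))$ calls to $U$ and $U^\dagger$. The number of other gates is polynomial in $\log(1/\eta)$ and the number of qubits.
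\end{proposition}

\begin{proposition}[Parallel look-ups \cite{BBG13}]\label{prop:lookup}
Given a table of $M$ words of $k$ bits, $M$ look-ups at addresses in superposition can be performed together by a uniform circuit with $M\operatorname{poly}(k,\log M)$ gates.
\end{proposition}

A \emph{coin} is a randomized procedure that outputs a bit. The next statement uses the standard accumulation of phases in an entangled state \cite{GLM06}, together with Kitaev's phase estimation \cite{Kit95}.

\begin{corollary}\label{cor:sum}
Let $M\ge2$ coins have means $m_1,\dots,m_M$. Then $m=\sum_im_i$ can be estimated within $1/10$, with probability $9/10$, in $\operatorname{polylog}M$ rounds. Each round runs every coin once, coherently, forwards or backwards. The number of other gates per coin is polynomial in $\log M$ and its number of qubits.
\end{corollary}

\begin{proof}
Fix $0\le j\le\lceil\log_2M\rceil$. The conjunction of coin $i$, a control bit $z$ and $j$ fair bits has mean $z2^{-j}m_i$. Prepare $(\ket{0^M}+\ket{1^M})/\sqrt2$ and apply Proposition~\ref{prop:phase} to each qubit $i$ with this coin and $\eta=1/(1000M)$. Undoing the fan-out leaves a state within $10^{-3}$ of
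\[
 \big(\ket0+e^{\im2^{-j}m}\ket1\big)/\sqrt2 .
\]
Measuring the Pauli operators $X$ and $Y$ on $\cO(\log M)$ independent copies gives $2^{-j}m$ modulo $2\pi$ within $1/10$. With probability $9/10$ this holds for all $j$ at once.

For the largest $j$ we have $2^{-j}m\in[0,1]$, so there is no ambiguity modulo $2\pi$. An estimate of $2^{-j}m$ within $1/10$ determines $2^{-j+1}m$ within $1/5$, which removes the ambiguity at $j-1$. We continue down to $j=0$.
\end{proof}

\subsection{Systems of polynomial identities}\label{sec:systems}

Let $0<p<1$. A \emph{$p$-system} associates with each input a family of numbers $y_s\in[-1,1]$, indexed by strings, and for each $s$ an identity
\begin{equation}\label{eq:system}
 y_s=\sum_{j=1}^D a_{s,j}\prod_{s'\in S_{s,j}}y_{s'},\qquad\text{where}\quad\sum_{j=1}^D|a_{s,j}|^p\le\kappa .
\end{equation}
Here $D$ and $\kappa<1$ are constants and the $a_{s,j}$ are rational. Each $S_{s,j}$ is a possibly empty list of at most $D$ indices of length at most $|s|+\cO(\log N)$. We require that the coefficients and lists can be computed from $s$ in time $\operatorname{poly}(|s|,\log N)$, with $\cO(1)$ queries to the instance and look-ups in $\xi$. The numbers $y_s$ themselves are unknown.

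\begin{lemma}\label{lem:engine}
Consider a $p$-system, $k\le2n$ indices $s_i$ of length $\cO(\log N)$, and rationals $\rho_i$ of bounded bit length with $2|\rho_i|^p\le\kappa$. For any given signs, the sum
\[
 Y=\sum_{i=1}^k\pm\ln(1+\rho_iy_{s_i})
\]
can be estimated within additive error $\epsilon$
\begin{enumerate}
\item[(a)] by a quantum algorithm with $\tO(n\epsilon^{-p})$ queries and time;
\item[(b)] by a quantum algorithm with time $\tO(N+n\epsilon^{-p})$ and no queries, if the instance is given explicitly;
\item[(c)] by a randomized algorithm with $\tO((n\epsilon^{-p})^{2/(2-p)})$ queries and time.
\end{enumerate}
In the query counts, the logarithmic factors depend only on $n/\epsilon$.
\end{lemma}

\begin{proof}
\emph{Removing the logarithms.} For $|x|\le1/2$ and $j\ge1$ let
\[
 g_j(x)=\sum_{h\ge0}\frac{(-1)^hx^{h+1}}{j+h}.
\]
Then $|g_j(x)|\le1$, $g_1(x)=\ln(1+x)$ and $g_j(x)=x/j-xg_{j+1}(x)$. For $x=\rho_iy_{s_i}$ the last identity has the form \eqref{eq:system}, because $2|\rho_i|^p\le\kappa$. We add the numbers $g_j(\rho_iy_{s_i})$ to the system. Now $Y$ is a sum of $k$ unknowns with coefficients $\pm1$.

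\emph{Expanding the large terms.} A \emph{term} is a coefficient $c$ times a product of unknowns. Fix a threshold $t\in(0,1)$ and start from the $k$ terms of $Y$. As long as some term has $|c|>t$ and a nonempty product, replace its first unknown using \eqref{eq:system} and multiply out. Terms are never merged.

The terms produced after exactly $h$ successive replacements satisfy $\sum|c|^p\le k\kappa^h$. Hence at most $kt^{-p}/(1-\kappa)$ terms are ever expanded. Every $|a_{s,j}|$ is at most $\kappa$, so each term arises from $\cO(\log(2/t))$ replacements and has a description of polylogarithmic length. We end with
\[
 Y=Y_0+\sum_{i=1}^Mc_i\pi_i,\qquad |c_i|\le t,\qquad M=\cO(nt^{-p}),
\]
where $Y_0$ is a sum of known rationals and each $\pi_i$ is a product of unknowns. We compute $Y_0$ within $t/10$, and add zero terms if necessary so that $M\ge2n$.

\emph{A coin for each small term.} Start with the product $\pi_i$ and the sign $+1$. If $y_s$ is the first unknown, choose $j$ with probability $|a_{s,j}|$, replace $y_s$ by the product over $S_{s,j}$, and multiply the sign by that of $a_{s,j}$. With the remaining probability, stop and output $X_i=0$. Repeat, and output the sign when the product becomes empty.

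This is well defined since $\sum_j|a_{s,j}|\le\sum_j|a_{s,j}|^p\le\kappa$. Consider the sign times the current product, taken to be $0$ after an output of $0$. By \eqref{eq:system} its expectation stays equal to $\pi_i$, and its absolute value is at most $1$. The process survives $h$ steps with probability at most $\kappa^h$. If we cut it off after $h$ steps with output $0$, then $|\E X_i-\pi_i|\le\kappa^h$.

Coin $i$ outputs $1$ with probability $(1+c_iX_i/t)/2$. We take $h=\cO(\log M)$ and round all probabilities to $\cO(\log M)$ bits, so that its mean $m_i$ satisfies $|t(2m_i-1)-c_i\pi_i|\le t/(10M)$. With $m=\sum_im_i$ we get
\begin{equation}\label{eq:Ym}
 |Y-Y_0-t(2m-M)|\le t/10 .
\end{equation}
Each coin takes polylogarithmic time and $\cO(\log M)$ queries.

\emph{Adding the means.} For (a), take $t=\epsilon$ and apply Corollary~\ref{cor:sum}. By \eqref{eq:Ym} the total error is below $\epsilon$. We pad the coins so that they all make their look-ups at the same moments. There are polylogarithmically many such moments, and by Proposition~\ref{prop:lookup} the look-ups in $\xi$ cost $\tO(M)$ gates at each. For (b), we answer the queries to the instance in the same way, with $\tO(M+N)$ gates at each moment.

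For (c), flip each coin once. By Chebyshev's inequality the number of ones is within $\sqrt M$ of $m$ with probability at least $3/4$. The error in $Y$ is then at most $3t\sqrt M=\cO(\sqrt{nt^{2-p}})$. It suffices to take $t$ equal to a small constant times $(\epsilon^2/n)^{1/(2-p)}$, which gives $M=\cO((n\epsilon^{-p})^{2/(2-p)})$.
\end{proof}

\subsection{Construction of the system}\label{sec:construction}

The precise form of Theorem~\ref{thm:main} is as follows.

\begin{theorem}[Quantum upper bound]\label{thm:upper}
For every permissive spin system satisfying \eqref{eq:decay} there is $p<1$ such that a quantum algorithm solves ratio estimation with $\tO(n\epsilon^{-p})$ queries and time. If the instance is given explicitly, $\Zp$ can be estimated with relative error $\epsilon$ in quantum time $\tO(N\epsilon^{-p})$, with no oracle.
\end{theorem}

The unknowns of our system are the errors of constant-radius approximations to marginals. To relate them we reveal spins in a random order, an idea used in the couplings of \cite{CLMM23,CFGZZ24}.

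\begin{proof}
\emph{Step 1: reversing influences.} There is a constant $b>0$ such that every nonzero $\mu_v^\tau(a)$ is at least $b$, as in \cite[Observation 10]{CFGZZ24}. Indeed, condition further on all spins at distance at least $2$ from $v$. No table contains both $v$ and one of these spins, so by permissiveness the probability of $a$ stays positive. It then takes one of finitely many values.

By Bayes' rule,
\[
 \mu_u^\tau(c)\big(\mu_v^{\tau,u=c}(a)-\mu_v^\tau(a)\big)=\mu_v^\tau(a)\big(\mu_u^{\tau,v=a}(c)-\mu_u^\tau(c)\big),
\]
with the right side read as zero if $\mu_v^\tau(a)=0$. The right side has absolute value at most $I^\tau(v\to u)$. Therefore
\begin{equation}\label{eq:reverse}
 \sum_{u:\ \dist(u,v)\ge\ell}\ \sum_c\big|\mu_v^{\tau,u=c}(a)-\mu_v^\tau(a)\big|\le q\phi(\ell)/b .
\end{equation}
Here and below, $c$ ranges over the values of positive conditional probability.

\emph{Step 2: a random separator.} Let $T=\lceil7\ln\Delta\rceil+1$, and fix $\ell\ge1$ such that
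\[
 Tq\phi(\ell)/b+qe^{-\ell}\le1/8 .
\]
Given $v$, let $\mathcal A=\{u:\ell\le\dist(u,v)\le2\ell\}$, so that $|\mathcal A|\le\Delta^{3\ell}$. Call a subset of $\mathcal A$ a \emph{separator} if it meets every path from $v$ to the complement of $B(v,2\ell)$.

Draw $T|\mathcal A|$ independent uniform vertices of $\mathcal A$. If they do not form a separator, append all vertices of $\mathcal A$ in increasing order. The resulting sequence $u_1,\dots,u_m$ always forms a separator, and $m\le(T+1)\Delta^{3\ell}$. If $\mathcal A$ is empty, so is the sequence.

If vertices are appended, then the draws missed some simple path of $\ell$ vertices inside $\mathcal A$. There are at most $|\mathcal A|\Delta^\ell$ such paths. Each is missed with probability $(1-\ell/|\mathcal A|)^{T|\mathcal A|}\le e^{-T\ell}$. So vertices are appended with probability at most $\Delta^{4\ell}e^{-T\ell}$.

\emph{Step 3: a telescoping identity.} Let $\tau,\tau'$ be pinnings that agree on $B(v,2\ell+1)$, and put $\nu=\mu^{\tau'}$. By permissiveness, an assignment inside $B(v,2\ell)$ extends $\tau$ to a pinning if and only if it extends $\tau'$ to a pinning. Draw $\sigma\sim\nu$ independently of the sequence, and let $\sigma_i$ be its restriction to $\{u_1,\dots,u_i\}$. Fix $a\in[q]$ and define
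\begin{align*}
 E_{i,c}&=\mu_{u_i}^{\tau,\sigma_{i-1}}(c)-\nu_{u_i}^{\sigma_{i-1}}(c),\\
 G_{i,c}&=\mu_v^{\tau,\sigma_{i-1},u_i=c}(a)-\mu_v^{\tau,\sigma_{i-1}}(a).
\end{align*}
Both vanish if $u_i$ is already assigned. We claim that
\begin{equation}\label{eq:telescope}
 \mu_v^\tau(a)-\nu_v(a)=\E\sum_{i,c}E_{i,c}G_{i,c},\qquad\text{and}\qquad \E\sum_{i,c}|G_{i,c}|\le\frac18 .
\end{equation}

For the identity, fix the sequence and let $h_i=\E_\sigma\,\mu_v^{\tau,\sigma_i}(a)$. Then $h_0=\mu_v^\tau(a)$. Once a separator is pinned, the marginal at $v$ depends only on the pinning in $B(v,2\ell)$. Hence $h_m=\E_\sigma\,\nu_v^{\sigma_m}(a)=\nu_v(a)$. The law of total probability gives
\[
 h_{i-1}-h_i=\E_\sigma\sum_cE_{i,c}\,\mu_v^{\tau,\sigma_{i-1},u_i=c}(a)=\E_\sigma\sum_cE_{i,c}G_{i,c},
\]
where the second equality uses $\sum_cE_{i,c}=0$. We sum over $i$ and average over the sequence.

For the inequality, let $i\le T|\mathcal A|$. The vertex $u_i$ is uniform on $\mathcal A$ and independent of $\sigma_{i-1}$. By \eqref{eq:reverse}, $\E\sum_c|G_{i,c}|\le q\phi(\ell)/(b|\mathcal A|)$. The appended vertices contribute at most $q|\mathcal A|\Delta^{4\ell}e^{-T\ell}\le qe^{-\ell}$ in total. The choice of $\ell$ now proves \eqref{eq:telescope}.

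\emph{Step 4: local approximations.} Let $\omega(r)$ be the supremum of $|\mu_v^\tau(a)-\mu_v^{\tau'}(a)|$ over all instances, $v$, $a$ and pinnings that agree on $B(v,r)$. This function is nonincreasing and at most $1$. For $r\ge2\ell+1$, the two pinnings in $E_{i,c}$ agree on $B(u_i,r-2\ell)$. So \eqref{eq:telescope} gives $\omega(r)\le\omega(r-2\ell)/8$, and $\omega(r)\to0$.

Let $\eta\in(0,1)$ be a small rational constant, to be chosen below. Fix $r\ge2\ell+1$ with $\omega(r-2\ell)\le\eta^2$. For each $\tau$ and $v$, extend $\tau$ greedily to a pinning $\tau^+$ by assigning the free vertices at distance exactly $r+1$ from $v$. Put
\[
 \widetilde\mu_v^\tau(a)=\mu_v^{\tau^+}(a),\qquad
 y_{\tau,v,a}=\frac{\mu_v^\tau(a)-\widetilde\mu_v^\tau(a)}{\eta}.
\]
Then $|y_{\tau,v,a}|\le\eta$. The law of $\mu^{\tau^+}$ on $B(v,r)$ can be computed exactly from the instance and the pinning in $B(v,r+2)$, a set of constant size.

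\emph{Step 5: the identities.} Apply \eqref{eq:telescope} with $\tau'=\tau^+$. Write each of the three marginals of $\mu$ that occur in $E_{i,c}$ and $G_{i,c}$ as its approximation plus $\eta$ times its unknown. Calling these unknowns $y',y'',y'''$, we obtain
\[
 y_{\tau,v,a}=\E\sum_{i,c}\big(y'+\widetilde E_{i,c}/\eta\big)\big(\widetilde G_{i,c}+\eta y''-\eta y'''\big).
\]
The probabilities in this expectation and the numbers $\widetilde E_{i,c},\widetilde G_{i,c}$ are rational, and can be computed from a ball of constant radius around $v$. They satisfy
\[
 |\widetilde E_{i,c}|\le|E_{i,c}|+\eta^2\le2\eta^2,\qquad|\widetilde G_{i,c}|\le|G_{i,c}|+2\eta^2 .
\]
Write the expectation as a finite sum over sequences and over values of $\sigma$ on $\mathcal A$, and multiply out. The number of monomials is at most a constant $D\ge2$ that depends on $q,\Delta,\ell$ but not on $\eta$. The absolute values of their coefficients sum to at most
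\[
 (1+2\eta)\Big(\frac18+4\eta q(T+1)\Delta^{3\ell}\Big),
\]
which is at most $1/2$ for small $\eta$. By H\"older's inequality, the sum of their $p$-th powers is at most $\kappa:=D^{1-p}2^{-p}$. Fix $p<1$ so close to $1$ that $\kappa<1$. Then fix $\eta$ small enough that also $2(\eta/b)^p\le\kappa$.

The pinnings that we need consist of a prefix $\xi_{<i}$ of $\xi$ and a list of further assignments. We describe one by $i$ and the list. Each identity adds $\cO(1)$ entries to the list, so we have a $p$-system.

\emph{Step 6: the estimate.} By the chain rule,
\[
 \ln\mu(\xi)=\sum_{i=1}^n\ln\widetilde\mu_i^{\xi_{<i}}(\xi_i)+\sum_{i=1}^n\ln\big(1+\rho_i\,y_{\xi_{<i},i,\xi_i}\big),\qquad \rho_i=\frac{\eta}{\widetilde\mu_i^{\xi_{<i}}(\xi_i)} .
\]
By permissiveness, $\xi_i$ keeps positive probability when the sphere of radius $r+1$ is pinned, so $\rho_i\le\eta/b$. We compute the first sum directly and the second by Lemma~\ref{lem:engine}, each within $\epsilon/5$, and exponentiate. Part (a) of the lemma gives the first claim. Part (b) with $n=N$ gives the second.
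\end{proof}

\subsection{Examples}\label{sec:examples}

All models listed after Theorem~\ref{thm:main} are permissive. By \cite[Theorem 12]{CFGZZ24}, coupling independence implies that the total influence on a sphere decays exponentially in its radius, and hence implies \eqref{eq:decay}. Coupling independence holds for the stated ranges of colorings and of the hard-core model; see \cite[Sections 1.1 and 5]{CFGZZ24}. For the Ising model, $I^\tau(v\to u)$ is at most the sum of $(\tanh|J|)^{\text{length}}$ over self-avoiding walks from $v$ to $u$ \cite{CLV20}. This gives \eqref{eq:decay} when $(\Delta-1)\tanh|J|<1$.

In the remaining two models the spins are edges, and the graph of the instance is the line graph. We recall the known couplings \cite{vdB99,CZ23}.

For matchings, changing the value of a pinned edge amounts to deleting its two endpoints. By the triangle inequality it suffices to compare graphs that differ in one vertex $u$. In the larger graph $u$ is unmatched with probability at least $1/(1+\lambda\Delta)$, and then the remaining distributions coincide. Otherwise they differ only in the partner of $u$, and we repeat.

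For the ferromagnetic Ising model in a field $h\neq0$, the partition function is an explicit multiple of
\[
 \sum_{X}(\tanh J)^{|X|}(\tanh|h|)^{\operatorname{odd}(X)},
\]
where $X$ ranges over edge sets and $\operatorname{odd}(X)$ counts vertices of odd degree \cite{JS93}. All tables are positive. Changing a pinned edge reverses the favored parity at two vertices, and again it suffices to treat one vertex $u$. Couple the free edges at $u$ optimally, one at a time. With probability bounded below they all agree, and then the remaining distributions coincide. Otherwise the first disagreement moves the discrepancy to a neighbor of $u$.

In both cases the disagreements lie on a trail whose length has a geometric tail. This proves \eqref{eq:decay}.

\section{Upper bound for the hard-core model}\label{sec:hardcore}

From now on we fix $\Delta\ge3$ and a rational $0<\lambda<\lambda_c(\Delta)$, and write $d=\Delta-1$. By \eqref{eq:alpha}, $d\theta^\alpha=1$ and $\alpha<1$.

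\subsection{Preliminaries}

Conditioning on a pinning amounts to deleting the pinned vertices and the neighbors of the occupied ones. For a vertex set $W$ and $v\in W$, let $R(W,v)$ be the probability that $v$ is occupied divided by the probability that it is not, in the graph induced on $W$.

\begin{proposition}[Tree recursion \cite{Wei06}]\label{prop:weitz}
If $u_1<\dots<u_k$ are the neighbors of $v$ in $W$, then
\[
 R(W,v)=\lambda\prod_{j=1}^k\frac1{1+R(W\setminus\{v,u_1,\dots,u_{j-1}\},u_j)} .
\]
\end{proposition}

Iterating gives a finite tree whose nodes are pairs $s=(W,v)$, with values $R_s$. The root has at most $\Delta$ children and every other node has at most $d$. All values lie in $K=[\lambda(1+\lambda)^{-\Delta},\lambda]$, and the recursion preserves this interval.

Let $F_{s,L}$ be the function that computes $R_s$ from the values $R_u$ at the nodes $L\ge1$ levels below $s$. For any arguments in $K$, the chain rule gives
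\begin{equation}\label{eq:chain}
 \frac{\partial\ln F_{s,L}}{\partial\ln R_u}=(-1)^L\Lambda_u,\qquad\Lambda_u=\prod_{w}\frac{R_w}{1+R_w}.
\end{equation}
Here $w$ runs over the path from $s$ to $u$, excluding $s$, and $R_w$ is computed from the given arguments. In particular $\Lambda_u\le\zeta^L$, where $\zeta=\lambda/(1+\lambda)$.

On the complete $d$-ary tree the recursion has the fixed point $R_*=\theta/(1-\theta)\in K$, and there $\sum_u\Lambda_u^\alpha=1$. The next lemma shows that no other tree exceeds this by more than a constant factor. Its proof uses a potential function, as is common in work on correlation decay \cite{SSSY17}, chosen to be tight at $R_*$.

\begin{lemma}\label{lem:paths}
There is a constant $C_0$ such that $\sum_u\Lambda_u^\alpha\le C_0$ for all $s$, $L$ and arguments in $K$.
\end{lemma}

\begin{proof}
For $x\in[0,1)$ let
\[
 g(x)=\frac{x+x^\alpha}{\alpha(1-x)}+\ln(1-x).
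\]
Since $\alpha<1$, the derivative of $x/(\alpha(1-x))$ exceeds $1/(1-x)$. So $g$ is strictly increasing, and $g(0)=0$. Put $A=g(\theta)>0$ and $\Psi(R)=dA+\ln(\lambda/R)$. We claim that for all $R>0$,
\begin{equation}\label{eq:potential}
 \Big(\frac R{1+R}\Big)^\alpha\Psi(R)\le A+\ln(1+R).
\end{equation}
With $x=R/(1+R)$, the claim says that
\[
 \Gamma(x)=x^{-\alpha}\big(A-\ln(1-x)\big)-dA-\ln\frac{\lambda(1-x)}x
\]
is nonnegative. Differentiation gives $\Gamma'(x)=\alpha x^{-\alpha-1}(g(x)-A)$, so $\Gamma$ is smallest at $x=\theta$. Since $\theta^{-\alpha}=d$ and $\lambda(1-\theta)/\theta=(1-\theta)^{-d}$, we have $\Gamma(\theta)=0$. This proves \eqref{eq:potential}.

Summing \eqref{eq:potential} over the $k$ children $w'$ of a node $w$ gives
\[
 \sum_{w'}\Big(\frac{R_{w'}}{1+R_{w'}}\Big)^\alpha\Psi(R_{w'})\le kA+\ln(\lambda/R_w).
\]
The right side is at most $\Psi(R_w)$ if $w$ is not the root, and at most $\Psi(R_w)+A$ if it is. By induction on the level, $\sum_u\Lambda_u^\alpha\Psi(R_u)\le\Psi(R_s)+A$. The lemma follows because $dA\le\Psi\le dA+\Delta\ln(1+\lambda)$ on $K$.
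\end{proof}

For $p\ge\alpha$ we deduce
\begin{equation}\label{eq:psum}
 \sum_u\Lambda_u^p\le C_0\,\zeta^{(p-\alpha)L}.
\end{equation}
The case $p=1$ and the mean value theorem give a constant $C_1$ such that, for any two vectors $\mathbf R,\mathbf R'$ with entries in $K$,
\begin{equation}\label{eq:ssm}
 |\ln F_{s,L}(\mathbf R)-\ln F_{s,L}(\mathbf R')|\le C_1\zeta^{(1-\alpha)L}.
\end{equation}

\subsection{Proof}

\begin{theorem}[Upper bounds for the hard-core model]\label{thm:hcupper}
For every fixed $p\in(\alpha,1)$, the conclusions of Theorem~\ref{thm:upper} hold for the hard-core model with this $p$. Moreover, a randomized classical algorithm solves ratio estimation with $\tO((n\epsilon^{-p})^{2/(2-p)})$ queries and time.
\end{theorem}

\begin{proof}
By \eqref{eq:psum}, fix $L$ such that $\sum_u\Lambda_u^p\le1/4$ always holds. Let $\eta>0$ be a small rational constant. In this proof, constants in $\cO(\eta)$, $\cO(\eta^2)$ and $\cO(\eta^p)$ may depend on $L$ but not on $\eta$.

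Choose $r$ with $C_1\zeta^{(1-\alpha)r}\le\eta^2$, and put $\widetilde R_s=F_{s,r}(\lambda,\dots,\lambda)\in K$. By \eqref{eq:ssm}, $|\ln R_s-\ln\widetilde R_s|\le\eta^2$. Define the unknowns by
\[
 R_s=\widetilde R_s(1+\eta y_s),
\]
so that $|y_s|\le1$ when $\eta$ is small.

Consider the tree formed by $s$ and the $L$ levels below it. Give each node $u$ on the last level the activity $R_u$, and every other node the activity $\lambda$. Then $F_{s,L}=P/Q$, where $P$ and $Q$ are the total weights of the independent sets of this tree that do and do not contain $s$. They are multi-affine polynomials in the $R_u$ with nonnegative coefficients. Let
\[
 \widehat P(z)=\frac{P\big((\widetilde R_u(1+z_u))_u\big)}{P\big((\widetilde R_u)_u\big)},
\]
and define $\widehat Q$ in the same way. Both have constant term $1$ and all coefficients in $[0,1]$. The difference of their coefficients of $z_u$ is the derivative \eqref{eq:chain}, evaluated at $(\widetilde R_u)_u$.

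Let $\gamma=F_{s,L}((\widetilde R_u)_u)/\widetilde R_s$. By \eqref{eq:chain} and the accuracy of the approximations, $\gamma=1+\cO(\eta^2)$. With $y=(y_u)_u$, the equation $R_s=P/Q$ reads $(1+\eta y_s)\widehat Q(\eta y)=\gamma\widehat P(\eta y)$. Equivalently,
\[
 y_s=\frac{\gamma\widehat P(\eta y)-\widehat Q(\eta y)}\eta+y_s\big(1-\widehat Q(\eta y)\big).
\]
On the right, the coefficient of the monomial $y_u$ is $(-1)^L\Lambda_u+\cO(\eta^2)$. Every other coefficient, including the constant term, is $\cO(\eta)$. The number and degree of the monomials are bounded in terms of $\Delta$ and $L$. The $p$-th powers of the absolute coefficients therefore sum to at most $1/4+\cO(\eta^p)$. Fix $\eta$ so that this is at most $\kappa=1/2$ and $2\eta^p\le1/2$.

We use one tree for each $i\le n$, rooted at vertex $i$ in the graph left by the pinning $\xi_{<i}$. If that pinning forces $i$ to be unoccupied, the corresponding factor of $\mu(\xi)$ is $1$ and we skip it. A node is described by $i$, the list of vertices deleted since the root, and its own vertex. Its identity depends on the next $L+r$ levels, which $\cO(1)$ queries reveal. So we have a $p$-system.

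Each factor of $\mu(\xi)$ in the chain rule is $R_s/(1+R_s)$ or $1/(1+R_s)$ for a root $s$. Finally,
\begin{align*}
 \ln R_s&=\ln\widetilde R_s+\ln(1+\eta y_s),\\
 \ln(1+R_s)&=\ln(1+\widetilde R_s)+\ln\Big(1+\frac{\eta\widetilde R_s}{1+\widetilde R_s}\,y_s\Big).
\end{align*}
Thus $\ln\mu(\xi)$ is a known quantity plus a sum of the form treated in Lemma~\ref{lem:engine}. The three parts of that lemma give the three claims.
\end{proof}

\section{Quantum and classical lower bounds}\label{sec:lower}

As in \cite{CN24}, we hide a binary string in the instance. Locality limits the length of this string: a bit at distance $L$ from a pinned vertex changes the answer by about $\theta^L$, and there is room for about $d^L$ such bits.

\subsection{Preliminaries}

The answer will not be a function of the Hamming weight alone. We therefore use the following case of Ambainis's adversary method \cite{Amb02}, with its short proof.

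\begin{proposition}\label{prop:adversary}
Suppose that each $z\in\{0,1\}^M$ has a set of correct outputs, and that these sets are disjoint for strings that differ in one bit. A quantum algorithm that is correct with probability at least $2/3$ on every $z$ makes $\varOmega(M)$ queries to $z$.
\end{proposition}

\begin{proof}
Let $\psi_z$ be the state on input $z$, and let $z^i$ be $z$ with bit $i$ flipped. The sum $\sum_{z,i}|\langle\psi_z,\psi_{z^i}\rangle|$ starts at $M2^M$ and ends at no more than $(2\sqrt2/3)M2^M$. If $\Pi_i$ projects onto query address $i$, one query changes the term $(z,i)$ by at most
\[
 2\|\Pi_i\psi_z\|\,\|\Pi_i\psi_{z^i}\|\le\|\Pi_i\psi_z\|^2+\|\Pi_i\psi_{z^i}\|^2 .
\]
So it changes the sum by at most $2\cdot2^M$.
\end{proof}

\begin{proposition}[Biased coins; see {\cite[Claim D.1]{GLL20}}]\label{prop:coin}
For $0<\delta\le1/4$, deciding with success probability $0.6$ whether independent bits have mean $1/2+\delta$ or $1/2-\delta$ takes $\varOmega(1/\delta^2)$ of them.
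\end{proposition}

\subsection{Construction of the instance}

Together with Theorem~\ref{thm:hcupper}, the next result proves Theorem~\ref{thm:sharp}.

\begin{theorem}[Lower bounds for the hard-core model]\label{thm:lower}
There is $\epsilon_0>0$ such that the following holds for all $n\ge1$ and $\epsilon\le\epsilon_0$. Ratio estimation for the hard-core model requires $\varOmega(n\epsilon^{-\alpha})$ quantum queries, and $\varOmega((n\epsilon^{-\alpha})^{2/(2-\alpha)})$ randomized queries. Each bound holds on forests whose number of vertices has the same order as the bound.
\end{theorem}

\begin{proof}
Take $n$ disjoint complete $d$-ary trees of depth $L\ge1$, with roots $1,\dots,n$. Give each of the $M=nd^L$ leaves a spare vertex of its own. For $z\in\{0,1\}^M$, join leaf $u$ to its spare vertex if and only if $z_u=1$. A query to this forest can be simulated with $\cO(1)$ queries to $z$. Let $\xi$ make all roots unoccupied, and define
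\[
 \Phi(z)=(-1)^L\ln\mu(\xi)=(-1)^{L+1}\sum_{i=1}^n\ln(1+R_i).
\]

Changing $z_u$ from $0$ to $1$ lowers $\ln R_u$ by $\ln(1+\lambda)$. Throughout this change, all leaf values stay in $K$. Compare them with the constant vector $R_*$ in \eqref{eq:ssm}. A node $w$ at height $j$ above the leaves then satisfies $|\ln R_w-\ln R_*|=\cO(\zeta^{(1-\alpha)j})$. These errors are summable in $j$, and $\ln(R/(1+R))$ is $1$-Lipschitz in $\ln R$. Hence the product in \eqref{eq:chain} is within a constant factor of $\theta^L$. The derivative of $\ln(1+R)$ in $\ln R$ lies between two positive constants on $K$. So there are constants $c_1,c_2>0$ such that, whenever $z_u=0$,
\begin{equation}\label{eq:increments}
 c_1\theta^L\le\Phi(z^u)-\Phi(z)\le c_2\theta^L .
\end{equation}
An estimate of $\mu(\xi)$ with relative error $\epsilon$ determines $\Phi(z)$ within $2\epsilon$.

\emph{Quantum bound.} Let $L$ be the largest integer with $c_1\theta^L>4\epsilon$. It is positive if $\epsilon_0$ is small. By \eqref{eq:increments}, Proposition~\ref{prop:adversary} applies. The number of queries is $\varOmega(M)$, and $M=n\theta^{-\alpha L}=\varTheta(n\epsilon^{-\alpha})$.

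\emph{Classical bound.} Put $S=\theta^L\sqrt M=\sqrt n\,(\theta\sqrt d)^L$. Since $\theta\sqrt d=d^{-(2-\alpha)/(2\alpha)}<1$, there is a largest $L$ with $S\ge\epsilon$. For this $L$,
\[
 M=\varTheta\big(n\,(n/\epsilon^2)^{\alpha/(2-\alpha)}\big)=\varTheta\big((n\epsilon^{-\alpha})^{2/(2-\alpha)}\big).
\]
Let $\delta=(5c_2+3)/(c_1\sqrt M)$. If $\epsilon_0$ is small, then $L\ge1$ and $\delta\le1/4$. Draw the bits of $z$ independently, all with mean $1/2+\delta$ or all with mean $1/2-\delta$.

By \eqref{eq:increments} and the monotone coupling, the two expectations of $\Phi$ differ by at least $2\delta Mc_1\theta^L=2(5c_2+3)S$. By the Efron--Stein inequality, the variance of $\Phi$ is at most $c_2^2S^2/4$ in both cases. Hence $\Phi$ is within $5c_2S$ of its expectation with probability at least $0.99$. An estimate of $\Phi$ within $2\epsilon\le2S$ then identifies the case. The algorithm thus distinguishes the two coins with probability at least $2/3-0.01$. By Proposition~\ref{prop:coin} it makes $\varOmega(1/\delta^2)=\varOmega(M)$ queries.
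\end{proof}

The same argument bounds the cost of estimating $\Zp$ itself. Let each of $\lfloor N/2\rfloor$ disjoint edges be present or absent. Each edge changes $\ln\Zp$ by a fixed nonzero amount, so Proposition~\ref{prop:adversary} gives $\varOmega(N)$ quantum queries for every sufficiently small $\epsilon$. The dependence on $N$ in Theorems~\ref{thm:upper} and~\ref{thm:hcupper} is therefore optimal up to logarithmic factors.

\section{Conclusions}\label{sec:conclusions}

The $1/\epsilon$ scaling of quantum simulated annealing can be beaten for every permissive spin system of bounded degree with influence decay, in time nearly linear in the size of the system. For ratios of hard-core partition functions below the uniqueness threshold, the optimal exponent is $\alpha$. The quantum advantage in queries for that problem is a power $2/(2-\alpha)$, which approaches a quadratic advantage only at the threshold. Our constants grow quickly with $\Delta$ and as $p$ approaches $\alpha$, and we have not tried to make the algorithms practical.

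The main open problem is the best exponent for $\Zp$ itself, when an arbitrary polynomial in $N$ is allowed. Query arguments cannot settle it, and we do not exclude time $\operatorname{poly}(N)\,\epsilon^{-o(1)}$. The usual route to a conditional lower bound is the counting exponential time hypothesis, which recent preprints report to be false; see \cite{ETH26}. It is also open whether $1/\epsilon$ can be beaten for annealing problems outside our hypothesis, such as the ferromagnetic Ising model without a field at all temperatures, or the volume of a high-dimensional polytope.

\end{document}
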